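\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\newcommand{\re}{\mathbb{R}}
\newcommand{\esp}[1]{\mathbb{E}\!\left[#1\right]}
\newcommand{\prob}[1]{\mathbb{P}\!\left[#1\right]}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathscr{L}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\ba}{\bm{\alpha}}

\begin{document}

\title{The range of positive L\'evy copulas generated by compound vectors of subordinators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Dependent subordinators can be specified through a L\'evy copula, or by multiplying the jumps of one directing subordinator by random scores. Riva Palacio and Leisen proved that the second, compound, construction produces a three-parameter bivariate extension of the Clayton L\'evy copula. We show that in every dimension it produces a generic absolutely continuous L\'evy copula, exactly and not only in the limit. The deciding property, which we call thickness, is that the copula density nearly dominates product functions of arbitrarily large mass. A non-vanishing L\'evy copula is thick if and only if it comes from a compound vector whose directing measure has unbounded mass on the intervals $[r,2r]$. With no restriction on the directing measure, these copulas form the interior of the compound class for relative perturbations of the density, and the rest of the class is nowhere dense. We close with applications to prescribed marginals and to totally positive densities.
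\end{abstract}

\noindent\textbf{Keywords:} Compound random measures, L\'evy copulas, convolution factorization.

\section{Introduction}

Vectors of subordinators describe quantities which accumulate by jumps in several components at once. In insurance they model claims in related lines of business, as in \citet{esma}. In Bayesian nonparametrics they give priors for related samples, as in \citet{epifani} and \citet{leisenlijoi}. These works introduce dependence by means of a \textit{L\'evy copula}, which can be chosen separately from the marginals; see \citet{tankbook}.

A second approach is that of \textit{compound random measures}, due to \citet{GL2017}. Each jump of a univariate directing subordinator is multiplied by an independent vector of scores, so that the jumps of the whole vector are rescaled copies of one random pattern. Griffin and Leisen recovered several earlier priors in this way and wrote down the L\'evy copula for i.i.d.\ score entries. \citet{RPL} extended that formula to general scores. Their main theorem shows that a stable directing measure and two independent Gamma scores give the $(\alpha_1,\alpha_2)$-Clayton L\'evy copulas, an asymmetric family containing the Clayton one. For stable directing measures more can be read from other work. The resulting copulas are homogeneous, and the converse is a matter of polar decomposition, see \citet{dehaan} and \citet{evans}. The $d$-variate form of the $\ba$-Clayton family corresponds to the scaled extremal Dirichlet model of \citet{BN}.

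In this work we start from the L\'evy copula, without any homogeneity or parametric form, and ask whether some compound vector has it. The answer depends on a property of the copula density that we call \textit{thickness}. For every $d\geq2$ we prove the following.
\begin{itemize}
\item A non-vanishing L\'evy copula comes from a compound vector whose directing measure satisfies $\sup_r\rho^\star([r,2r])=\infty$ if and only if it is thick (Theorem \ref{mainteo}).
\item When all directing measures are allowed, the thick non-vanishing copulas are exactly those which remain compound under all small relative changes of the density. They are generic among absolutely continuous L\'evy copulas, and the other compound copulas form a nowhere dense set (Theorem \ref{rangeteo}).
\item The copulas obtained from stable or Gamma directing measures, or from scores with finite means, together form a nowhere dense set (Theorem \ref{rigidteo}). This set contains all the explicit families mentioned above.
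\end{itemize}
For instance, the compound class contains every L\'evy copula whose density is at least a positive multiple of an $\ba$-Clayton density. A single choice of marginals serves for all of these.

The paper is arranged as follows. Definitions and the known examples are collected in Section 2. In Section 3 we give a criterion for a vector of subordinators to be compound. Section 4 contains the main theorems, Section 5 applies them, and Section 6 discusses their limits. Proofs are deferred to the Appendix.

\section{Preliminaries}

Throughout, $d\geq2$. We consider driftless vectors of subordinators with stationary increments and a L\'evy density $\rho$ on $(0,\infty)^d$, so that
\begin{equation}\label{integcond}
\int_{(0,\infty)^d}\min\{1,\|\bs\|\}\,\rho(\bs)\,\dd\bs<\infty .
\end{equation}
The tail integral is $U(\by)=\int_{\bs\geq\by}\rho(\bs)\dd\bs$ and its margins are $U_i(y)=\int_{s_i\geq y}\rho(\bs)\dd\bs$. A positive L\'evy copula $\C$ belongs to the vector if $U(\by)=\C(U_1(y_1),\ldots,U_d(y_d))$ for $\by\in[0,\infty)^d$.

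\begin{definition}
Let $h$ be a probability density on $(0,\infty)^d$, and let $\rho^\star$ be an infinite measure on $(0,\infty)$ with $\int\min\{1,z\}\rho^\star(\dd z)<\infty$. A vector of subordinators is \textit{compound}, with score $\bm W=(W_1,\ldots,W_d)\sim h$ and directing measure $\rho^\star$, if
\begin{equation}\label{compdef}
\rho(\bs)=\int_0^\infty z^{-d}h(\bs/z)\,\rho^\star(\dd z)\quad\text{for almost every }\bs .
\end{equation}
Its L\'evy copula is then also called compound. We say that $\rho^\star$ is \textit{scale-unbounded} if $\sup_{r>0}\rho^\star([r,2r])=\infty$.
\end{definition}

\noindent This is the construction in \citet{RPL}. We require $\rho^\star$ to be infinite because otherwise the vector determines its copula only on a bounded box. Stable and generalized Gamma measures with positive index are scale-unbounded. So is any $\rho^\star$ for which $\rho^\star([r,\infty))/\log(1/r)$ is unbounded as $r\to0$. The L\'evy measure of the Gamma process is not. For fixed $\rho^\star$, the map $h\mapsto\rho$ is an Upsilon transformation in the sense of \citet{BRT}; in our problem $\rho^\star$, $h$ and the marginals are all unknown. The compound copulas of \citet{hofert} are distributional copulas and are a different notion.

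\begin{definition}
We denote by $\LL$ the class of positive L\'evy copulas of the form
\[
\C(\bs)=\int_{(0,s_1)\times\cdots\times(0,s_d)}c(\bm u)\,\dd\bm u,\qquad \bs\in[0,\infty]^d,
\]
where $c\geq0$ and each one-dimensional margin of $c(\bm u)\dd\bm u$ is Lebesgue measure on $(0,\infty)$. We identify $\C$ with its density $c$. The copula is \textit{non-vanishing} if $\C(\bs)>0$ for all $\bs\in(0,\infty)^d$.
\end{definition}

\noindent The L\'evy copula of a compound vector is unique and lies in $\LL$, as we check at the start of the Appendix. Note that the density of a non-vanishing copula may have zeros. The result we extend is the following, where $I$ is the regularized incomplete beta function and, for $\sigma,\alpha_i>0$,
\begin{equation}\label{ydef}
y_i=\left(\frac{\Gamma(\alpha_i+\sigma)}{\Gamma(\alpha_i)\,s_i}\right)^{1/\sigma}.
\end{equation}

\begin{theorem}[\citealp{RPL}, Theorem 7]\label{oldteo}
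For $\sigma\in(0,1)$, the bivariate compound vector with $\sigma$-stable directing measure and independent Gamma scores of shapes $\alpha_1,\alpha_2$ has L\'evy copula
\[
\C_{\sigma,\ba}(s_1,s_2)=s_1I\left(\frac{y_1}{y_1+y_2},\alpha_1+\sigma,\alpha_2\right)+s_2I\left(\frac{y_2}{y_1+y_2},\alpha_2+\sigma,\alpha_1\right).
\]
This expression is a L\'evy copula for every $\sigma>0$.
\end{theorem}

\begin{ex}\label{clayex}
\textbf{$\ba$-Clayton L\'evy copulas in dimension $d$.}
Take $\rho^\star(\dd z)=\gamma z^{-\gamma-1}\dd z$ with $\gamma\in(0,1)$. Then $U(\by)=\esp{\min_i(W_i/y_i)^\gamma}$, and therefore
\[
\C(\bs)=\esp{\min_i\frac{s_iW_i^\gamma}{\esp{W_i^\gamma}}}.
\]
Let $\sigma>0$ and $W_i=G_i^{\sigma/\gamma}$, with independent $G_i\sim\text{Gamma}(\alpha_i,1)$. With the notation \eqref{ydef} we get
\[
\C_{\sigma,\ba}(\bs)=\esp{\min_i(G_i/y_i)^\sigma}=\int_0^\infty\prob{z\bm G\geq\by}\sigma z^{-\sigma-1}\dd z .
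\]
For $d=2$, splitting the expectation according to the minimizing index gives the formula in Theorem \ref{oldteo}. In general, differentiation and a Gamma integral give the density
\[
c_{\sigma,\ba}(\bs)=\frac{\Gamma(\bar\alpha+\sigma)}{\sigma^{d-1}(y_1+\cdots+y_d)^{\bar\alpha+\sigma}}\prod_{i=1}^d\frac{y_i^{\alpha_i}}{\Gamma(\alpha_i)s_i},\qquad \bar\alpha=\sum_{i=1}^d\alpha_i .
\]
It is positive, continuous and homogeneous of degree $1-d$. Up to a change of coordinates this is Proposition 5 of \citet{BN}, and we do not claim it as new.
\end{ex}

\section{A criterion for compound vectors of subordinators}

In this section the marginals are fixed. The next result produces a representation \eqref{compdef} from a comparison between the small and the large jumps. It imposes nothing on $\rho$ over any given compact set.

\begin{theorem}\label{factteo}
Let $\rho$ satisfy \eqref{integcond}. Suppose there are $r_n\to\infty$ and $b_n>0$ such that
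\begin{equation}\label{twoends}
b_n^{-1}\rho(\bs/r_n)\longrightarrow\infty\qquad\text{and}\qquad b_n\,\rho(r_n\bs)\longrightarrow\infty
\end{equation}
in Lebesgue measure on every compact subset of $(0,\infty)^d$.
\begin{enumerate}
\item[a)] The vector with L\'evy density $\rho$ is compound, with a scale-unbounded directing measure.
\item[b)] If $\rho$ is lower semicontinuous and the second limit in \eqref{twoends} is locally uniform, this directing measure can be chosen to have a $C^\infty$ density.
\end{enumerate}
\end{theorem}

\noindent Condition \eqref{twoends} is modelled on the criterion of \citet{salas} for supercyclicity of bilateral weighted shifts. The device of storing a faint, remote copy of a target inside a function also comes from that theory, see \citet{BM}. There it yields approximation. Here we need an exact identity with nonnegative factors, so all cross terms have to be kept below $\rho$.

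\begin{ex}
\textbf{Sum of two stable vectors.}
Let $\rho=\rho^{(1)}+\rho^{(2)}$, where $\rho^{(k)}$ is an almost everywhere positive L\'evy density, homogeneous of degree $-d-\sigma_k$, and $0<\sigma_1<\sigma_2<1$. Then \eqref{twoends} holds with $r_n=n$ and $b_n=n^{d+(\sigma_1+\sigma_2)/2}$. Thus the sum has a single score distribution, however different the dependence of its two summands may be.
\end{ex}

\section{Positive L\'evy copulas which are compound}

We now let the marginals vary. We first treat scale-unbounded directing measures and then arbitrary ones.

\subsection{Thick L\'evy copulas}

By a \textit{product function} we mean a function $q_1(s_1)\cdots q_d(s_d)$ with measurable $q_i\geq0$. A \textit{product density} is a product function with integral one.

\begin{definition}
For $c\in\LL$, $N>0$ and a product density $p$ on $(0,\infty)^d$, set
\[
D_N(p)=\int_{(0,\infty)^d}\left(p(\bs)-\frac{c(\bs)}{N}\right)^+\dd\bs .
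\]
The copula is \textit{thick} if $\inf_pD_N(p)=0$ for every $N>0$.
\end{definition}

\noindent In words, a product measure of any prescribed mass fits under the copula measure after an arbitrarily small fraction of it is removed. It suffices that $|B|\inf_Bc$ be unbounded over boxes $B$, where $|B|$ denotes volume. For $c_{\sigma,\ba}$ and $B=[t,2t]^d$ this quantity is a constant times $t$. Our main result is the following.

\begin{theorem}\label{mainteo}
Let $\C\in\LL$.
\begin{enumerate}
\item[a)] If $\C$ is thick and non-vanishing, it is the L\'evy copula of a compound vector of subordinators with a scale-unbounded directing measure. When $c$ is lower semicontinuous, that measure can be chosen to have a $C^\infty$ density.
\item[b)] Conversely, the L\'evy copula of any compound vector with a scale-unbounded directing measure is thick.
\end{enumerate}
\end{theorem}

\subsection{Arbitrary directing measures}

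Directing measures of Gamma type can produce copulas which are not thick, see Example \ref{thinex}. We show that such representations are unstable. Give $\LL$ the topology of the distance $\|\log(c'/c)\|_\infty\in[0,\infty]$, with $0/0=1$. The sets $\{c'\in\LL:|c'-c|\leq\varepsilon c\}$, $0<\varepsilon<1$, form a base of neighbourhoods of $c$. Topological terms refer to this topology unless stated otherwise.

\begin{definition}
A representation \eqref{compdef} is \textit{balanced} if, for some $\lambda\geq0$,
\[
\rho^\star([r,2r])=O(r^{-\lambda})\text{ as }r\to0\qquad\text{and}\qquad\esp{\min_iW_i^\lambda}<\infty .
\]
\end{definition}

\noindent There are three basic cases. If $\rho^\star$ is not scale-unbounded, take $\lambda=0$. If $\rho^\star$ is $\gamma$-stable, take $\lambda=\gamma$, since $U_1(1)$ is then a multiple of $\esp{W_1^\gamma}$. If $\min_iW_i$ has finite mean, take $\lambda=1$. The last case includes every vector covered by the well-posedness criterion in Theorem 5 of \citet{RPL}.

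\begin{theorem}\label{rigidteo}
For every $c\in\LL$ and $\varepsilon\in(0,1)$ there is $\tilde c\in\LL$, with $|\tilde c-c|\leq\varepsilon c$, such that no $c'\in\LL$ with $|c'-\tilde c|\leq\varepsilon\tilde c/16$ comes from a balanced representation. If $c$ is positive and $C^\infty$, then $\tilde c$ can be chosen positive and $C^\infty$. In particular, the L\'evy copulas with a balanced representation are nowhere dense in $\LL$.
\end{theorem}

\noindent The last two theorems together describe the whole compound class up to a nowhere dense set. Let $\TT$ be the class of thick non-vanishing members of $\LL$.

\begin{theorem}\label{rangeteo}
\leavevmode
\begin{enumerate}
\item[a)] For $c\in\LL$ the following are equivalent:
\begin{enumerate}
\item[i)] $c\in\TT$;
\item[ii)] every $c'\in\LL$ such that $c'\geq ac$ for some $a>0$ is compound;
\item[iii)] for some $\varepsilon>0$, every $c'\in\LL$ with $|c'-c|\leq\varepsilon c$ is compound.
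\end{enumerate}
\item[b)] The class $\TT$ is open and closed, and the compound L\'evy copulas outside $\TT$ form a nowhere dense set.
\item[c)] For the metric $\int|c-c'|\sum_ie^{-s_i}\dd\bs$, the space $\LL$ is complete and $\TT$ is a dense $G_\delta$ subset.
\end{enumerate}
\end{theorem}

\noindent By c), an absolutely continuous L\'evy copula which is generic in the sense of Baire is compound. By a), membership of $\TT$ is the weakest sufficient condition that is insensitive to bounded factors in the density.

\section{Application to particular classes of L\'evy copulas}

\subsection{Copulas dominating an $\ba$-Clayton density}

Theorem \ref{rangeteo} applies to every $c\in\LL$ with $c\geq a\,c_{\sigma,\ba}$ for some $a>0$. This includes the mixtures $a\,\C_{\sigma,\ba}+(1-a)\C$, where $\C\in\LL$ is arbitrary and $a\in(0,1)$ may be as small as we wish. For these copulas the marginals can be specified in advance.

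\begin{theorem}\label{margteo}
Let $\gamma_0\in(0,1)$ and $\gamma_\infty>0$. Let $\rho_1,\ldots,\rho_d$ be positive continuous L\'evy densities on $(0,\infty)$ with $\rho_i(s)\asymp s^{-1-\gamma_0}$ as $s\to0$ and $\rho_i(s)\asymp s^{-1-\gamma_\infty}$ as $s\to\infty$. For $c\in\LL$, let $\bm Y_c$ be the vector with these marginals and copula $c$.
\begin{enumerate}
\item[a)] If $\gamma_\infty<\gamma_0$, then $\bm Y_c$ is compound whenever $c\geq a\,c_{\sigma,\ba}$ for some $a,\sigma>0$ and $\ba\in(0,\infty)^d$.
\item[b)] If $\gamma_\infty>\gamma_0$, the set of $c$ for which $\bm Y_c$ is compound is nowhere dense.
\end{enumerate}
\end{theorem}

\subsection{Totally positive densities}

For $\C\in\LL$ put
\[
M(t)=t-\C(t,t,\infty,\ldots,\infty).
\]
In the bivariate compound Poisson model of \citet{esma} with both marginal rates equal to $t$, this is the rate of jumps that affect only the first entry. Recall that a finite bivariate density is TP$_2$ if $c(u,v)c(u',v')\geq c(u,v')c(u',v)$ whenever $u\leq u'$ and $v\leq v'$. For such densities the diagonal of the copula decides thickness.

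\begin{theorem}\label{tpteo}
Let $\C\in\LL$.
\begin{enumerate}
\item[a)] If $\C$ is thick, then $M$ is unbounded.
\item[b)] If $d=2$ and $c$ is TP$_2$, then $\C\in\TT$ if and only if $M$ is unbounded.
\end{enumerate}
\end{theorem}

\noindent For $d=2$, $\sup_tM(t)$ is the uniform distance from $\C$ to $\min\{s_1,s_2\}$ on $(0,\infty)^2$. So a TP$_2$ L\'evy copula comes from a scale-unbounded directing measure exactly when it is at infinite distance from complete dependence.

\begin{ex}\label{thinex}
\textbf{Smooth L\'evy copulas which are not compound.}
Take independent standard exponential scores and $\rho^\star(\dd z)=(1-e^{-1/z})z^{-1}\dd z$. Frullani's integral gives $U(\by)=\log(1+1/\sum_iy_i)$, so
\[
\C(\bs)=\log\left(1+\frac{1}{\sum_{i}(e^{s_i}-1)^{-1}}\right).
\]
This compound copula has a positive $C^\infty$ density. It is not thick, because $M(t)=t-\log((e^t+1)/2)<\log2$. Hence the exceptional set in Theorem \ref{rangeteo} b) is not empty. The density $\tilde c$ given by Theorem \ref{rigidteo} is positive and $C^\infty$, is not thick, and has no balanced representation. By Theorem \ref{mainteo} b) it is not compound, for any directing measure, score and marginals.
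\end{ex}

\section{Discussion}

The $\ba$-Clayton family shows that compound vectors can express asymmetric dependence. The results above show that they can express a generic absolutely continuous dependence structure. This flexibility has a price. By Theorem \ref{rigidteo}, outside a nowhere dense set of copulas every representation has $\esp{\min_iW_i}=\infty$. Moreover, our scores are defined by a limit, they have no closed form, and their entries need not be independent. The theorems therefore describe what the model can represent and do not supply new parametric likelihoods.

Two questions are left open. We do not characterize the nowhere dense set of compound copulas outside $\TT$, and we do not treat the boundary case $\gamma_0=\gamma_\infty$ of Theorem \ref{margteo}.

\appendix

\section{Proofs}

We work in logarithmic coordinates. For $\bx\in\re^d$ and $t\in\re$, we write $\bx+t$ for the vector with $t$ added to every entry, and likewise for sets. Let $K_n=[-n,n]^d$ and
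\[
f(\bx)=\rho(e^{x_1},\ldots,e^{x_d})\,e^{x_1+\cdots+x_d}.
\]
If $g$ is the density of $(\log W_1,\ldots,\log W_d)$ and $\mu$ is the image of $\rho^\star$ under the logarithm, then \eqref{compdef} becomes
\[
f=\mu*g\quad\text{a.e.},\qquad\text{where }(\mu*g)(\bx)=\int_\re g(\bx-z)\,\mu(\dd z).
\]
The measure $\rho^\star$ is scale-unbounded if and only if $\sup_z\mu([z,z+\delta])=\infty$ for one, and hence every, $\delta>0$.

We also need to pass from $f$ to the copula. For a compound vector let $f_i$ be the $i$-th marginal density of $f$, and let $V_i(x)=U_i(e^x)=\int_x^\infty f_i$ and $V(\bx)=(V_1(x_1),\ldots,V_d(x_d))$. Each $V_i$ is continuous and non-increasing, with limits $\infty$ and $0$. It carries $f_i(x)\dd x$ to Lebesgue measure on $(0,\infty)$ and is injective outside an $f_i(x)\dd x$-null set. Moreover, $f=0$ almost everywhere outside $E=\prod_i\{f_i>0\}$. For a function $\varphi$ on $\re^d$ define, for almost every $\bs$,
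\[
(T\varphi)(\bs)=\frac{\varphi(\bx)}{f_1(x_1)\cdots f_d(x_d)},\qquad x_i=V_i^{-1}(s_i).
\]
The map $T$ is linear, commutes with positive parts and preserves product functions. For $\varphi\geq0$ and every box $B$, bounded or not,
\begin{equation}\label{transfer}
\int_{V(B)}T\varphi=\int_{B\cap E}\varphi .
\end{equation}
Taking $\varphi=f$ and upper orthants for $B$ shows that the L\'evy copula is unique, lies in $\LL$, and has density $c=Tf$.

\subsection*{Proof of Theorem \ref{factteo}}

Put $t_n=\log r_n$ and $N_n=b_nr_n^{-d}$. Then \eqref{twoends} is equivalent to
\begin{equation}\label{logends}
N_n^{-1}f(\cdot-t_n)\to\infty,\qquad N_nf(\cdot+t_n)\to\infty\qquad\text{locally in measure}.
\end{equation}
By \eqref{integcond}, $\int_{K_1+t}f\to0$ and $\int_{K_1-t}f=O(e^t)$ as $t\to\infty$. Integrating \eqref{logends} over $K_1$ therefore gives
\begin{equation}\label{Ngrowth}
N_n\to\infty,\qquad N_ne^{-t_n}\to0 .
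\end{equation}

\noindent\textit{Proof of a).} Call $(\mu,g)$ admissible if $\mu$ is a finite measure on $\re$ with finite support, $g\geq0$ is bounded with compact support, and $\mu*g\leq f$ a.e. The pair $(0,0)$ is admissible.

\medskip
\noindent\textit{Claim.} Let $(\mu,g)$ be admissible, $K$ a compact cube and $\eta>0$. For all large $n$ there is an admissible pair $(\mu',g')$ such that $\mu'-\mu$ is a positive measure of mass $N_n$ on $[-t_n-\frac12,-t_n]$, and
\begin{equation}\label{claim}
\|g'-g\|_1<\eta,\qquad\int_K(f-\mu'*g')<\eta .
\end{equation}

To prove it, choose a bounded $v$ with compact support such that $0\leq v\leq f-\mu*g$ a.e.\ and $\int_K(f-\mu*g-v)<\eta/2$. Choose $\theta>0$ with $2\theta(\|g\|_1+\int_Kf)<\eta/2$. Define
\begin{align*}
g_n(\bx)&=g(\bx)\,\ind\{N_ng(\bx)\leq\theta f(\bx-t_n)\},\\
v_n(\bx)&=v(\bx)\,\ind\{(\mu*v)(\bx+z)\leq\theta N_nf(\bx+z+t_n)\text{ for every atom $z$ of }\mu\}.
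\end{align*}
The functions $g$, $v$ and $\mu*v$ are bounded with compact support, and $\mu$ has finitely many atoms. So \eqref{logends} gives $g_n\to g$ and $v_n\to v$ in $L^1$. If $(\mu*v_n)(\by)>0$, then $v_n(\by-z)>0$ for some atom $z$, and hence
\[
(\mu*v_n)(\by)\leq(\mu*v)(\by)\leq\theta N_nf(\by+t_n).
\]
Now set
\[
\mu'=\mu+N_n\delta_{-t_n},\qquad g'=\frac{g_n+N_n^{-1}v_n(\cdot-t_n)}{1+2\theta}.
\]
Expanding the convolution,
\begin{equation}\label{fourterms}
(1+2\theta)\,\mu'*g'=\mu*g_n+v_n+N_ng_n(\cdot+t_n)+N_n^{-1}(\mu*v_n)(\cdot-t_n).
\end{equation}
The first two terms on the right add up to at most $f$, and each of the last two is at most $\theta f$. Thus $(\mu',g')$ is admissible. Since $N_n\to\infty$, we have $\limsup_n\|g'-g\|_1\leq2\theta\|g\|_1<\eta$. Keeping only the first two terms of \eqref{fourterms},
\[
\limsup_n\int_K(f-\mu'*g')\leq\int_K\left(f-\frac{\mu*g+v}{1+2\theta}\right)\leq\frac\eta2+2\theta\int_Kf<\eta .
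\]
This proves the Claim.

\medskip
Start from $(\mu^{(0)},g^{(0)})=(0,0)$. Obtain $(\mu^{(k)},g^{(k)})$ from the preceding pair by the Claim, with
\[
K=K_k,\qquad\eta=\frac{2^{-k}}{1+\mu^{(k-1)}(\re)} .
\]
By \eqref{Ngrowth} we may use an index $n=n_k$ with $t_n\geq k$, $N_n\geq k$ and $N_ne^{-t_n}\leq2^{-k}$. Then $g^{(k)}$ converges in $L^1$ to some $g\geq0$, and $\mu^{(k)}$ increases to a measure $\mu$ with $\int e^z\mu(\dd z)\leq1$ and $\sup_z\mu([z,z+\frac12])=\infty$.

For $j\leq k$ we have $\mu^{(j)}*g^{(k)}\leq f$. Letting $k\to\infty$ and then $j\to\infty$ gives $\mu*g\leq f$ a.e. The choice of $\eta$ gives $\mu^{(k)}(\re)\,\|g-g^{(k)}\|_1\leq2^{-k}$, so
\[
0\leq\int_{K_k}(f-\mu*g)\leq\int_{K_k}(f-\mu^{(k)}*g)\leq2^{1-k}.
\]
Hence $f=\mu*g$ a.e. In particular $g\neq0$. Dividing $g$ by $\|g\|_1$ and multiplying $\mu$ by the same number gives the required representation.

\medskip
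\noindent\textit{Proof of b).} Now call $(\mu,g)$ admissible if $\mu$ has a $C^\infty$ density with compact support, $g\geq0$ is continuous with compact support, and $\mu*g\leq f$ everywhere. It is enough to prove the Claim for this notion. The iteration is then unchanged, and the limit $\mu$ is a locally finite sum of smooth densities.

We use the following fact. Let $w\geq0$ be continuous with compact support, let $F\geq0$ be lower semicontinuous, and suppose $w<F$ on the support of $w$. Then $\kappa*w\leq F$ everywhere, for every probability measure $\kappa$ on $\re$ supported close enough to $0$. Indeed, $F-w$ exceeds a positive constant on a neighbourhood of the support of $w$. The function $\kappa*w$ is supported in that neighbourhood and is uniformly close to $w$.

The nonnegative lower semicontinuous function $f-\mu*g$ is an increasing limit of nonnegative continuous functions with compact support. Take one of these, subtract a small constant and keep the positive part. This gives a continuous $v$ with the properties required in a) and with $v<f-\mu*g$ on its support. Choose $\theta$ as before. By locally uniform convergence, $\mu*v\leq\theta N_nf(\cdot+t_n)$ everywhere for large $n$, so we put $v_n=v$.

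The open set $O_n=\{\bx:\theta f(\bx-t_n)>N_n\sup g\}$ covers the support of $g$ up to a set whose measure tends to zero. Hence there are continuous $g_n$ with compact support in $O_n$ such that $0\leq g_n\leq g$ and $g_n\to g$ in $L^1$. By the fact above, we can choose a probability measure $\kappa_n$ with $C^\infty$ density supported in $[-\frac12,0]$ such that
\[
\kappa_n*v\leq f-\mu*g,\qquad N_n\,\kappa_n*g_n\leq\theta f(\cdot-t_n),\qquad\|\kappa_n*v-v\|_1\leq1/n .
\]
Define $g'$ as in a), and let $\mu'$ be $\mu$ plus $N_n$ times the translate of $\kappa_n$ by $-t_n$. Then \eqref{fourterms} holds with its second and third terms convolved with $\kappa_n$. Admissibility and \eqref{claim} follow from the same estimates. \qed

\subsection*{Proof of Theorem \ref{mainteo}}

\noindent\textit{Proof of a).} We construct marginals for which Theorem \ref{factteo} applies.

\medskip
\noindent\textit{Step 1: boxes far from the origin.} Given $N,R,\varepsilon>0$, we claim that there is a product density $p=\prod_ip_i$ with
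\begin{equation}\label{farbox}
\int_{\{c\leq Np\}}p\leq\varepsilon,
\end{equation}
where each $p_i$ is a probability density which is a step function, strictly positive on a compact interval $I_i\subset(R,\infty)$ and zero elsewhere.

By thickness there are product densities $p^{(m)}$ with $D_m(p^{(m)})\to0$ as $m\to\infty$. We normalize their factors to be probability densities. Integrating $p^{(m)}\leq c/m+(p^{(m)}-c/m)^+$ over $\{s_i\leq R\}$ gives
\[
\int_0^Rp_i^{(m)}\leq \frac Rm+D_m(p^{(m)})\longrightarrow0 .
\]
So each $p_i^{(m)}$ is within $o(1)$ in $L^1$ of a step density of the required form. Let $\tilde p^{(m)}$ be the product of these step densities. For $m\geq2N$,
\[
D_{2N}(\tilde p^{(m)})\leq D_m(p^{(m)})+\|\tilde p^{(m)}-p^{(m)}\|_1\longrightarrow0 .
\]
On $\{c\leq Np\}$ we have $p-c/(2N)\geq p/2$. The left side of \eqref{farbox} is thus at most $2D_{2N}(p)$, and $p=\tilde p^{(m)}$ works for large $m$.

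\medskip
\noindent\textit{Step 2: two sequences of boxes.} Since $\C$ is non-vanishing, for every $r>0$ there is $a>0$ such that $\{c>a\}\cap(0,r)^d$ has positive measure. By Lebesgue's density theorem we can choose recursively numbers $a_n>0$ and compact cubes $J_n=\prod_iJ_{n,i}\subset(0,1/n)^d$, with $J_{n+1,i}$ strictly to the left of $J_{n,i}$, such that
\begin{equation}\label{nearbox}
|J_n\cap\{c\leq a_n\}|\leq n^{-d-1}|J_n| .
\end{equation}
If $c$ is lower semicontinuous, we take $J_n$ inside the open set $\{c>a_n\}$. Put
\[
N_n=\frac{n^{d+1}}{a_n|J_n|}.
\]
By Step 1, choose recursively densities $p_n=\prod_ip_{n,i}$ on intervals $I_{n,i}\subset(n,\infty)$, with $I_{n+1,i}$ strictly to the right of $I_{n,i}$, such that
\begin{equation}\label{farboxn}
\int_{\{c\leq n^{d+1}N_np_n\}}p_n\leq n^{-d-1}.
\end{equation}
Let $\beta_n$ be the largest endpoint of $I_{n,1},\ldots,I_{n,d}$.

\medskip
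\noindent\textit{Step 3: the marginals.} Choose $t_1>1$ and $t_{n+1}>t_n+2n+1$ so that $\beta_{n+1}e^{-t_n}\leq2^{-n}$ for all $n$. On $[t_n-n,t_n+n]$, let $V_i$ be the decreasing affine map onto $J_{n,i}$. On $[-t_n-n,-t_n+n]$, let $V_i$ be the decreasing map onto $I_{n,i}$ given by
\[
\int_{V_i(x)}^\infty p_{n,i}(s)\,\dd s=\frac{x+t_n+n}{2n}.
\]
Interpolate linearly in the gaps. Then $V_i$ is a decreasing piecewise linear homeomorphism from $\re$ onto $(0,\infty)$. Define
\[
f(\bx)=c(V(\bx))\prod_{i=1}^d|V_i'(x_i)|,
\]
where at a break point $|V_i'|$ is the smaller of its two one-sided values. With this convention $f$ is lower semicontinuous whenever $c$ is.

By a change of variables, the corresponding $\rho$ has marginal tail integrals $U_i(e^x)=V_i(x)$ and L\'evy copula $\C$. Since $V_i\leq\beta_{n+1}$ on $[-t_{n+1},-t_n]$,
\[
\int\min\{1,s_i\}\rho(\bs)\dd\bs=\int_{-\infty}^0e^xV_i(x)\dd x\leq\beta_1+\sum_{n\geq1}\beta_{n+1}e^{-t_n}<\infty .
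\]
Thus $\rho$ satisfies \eqref{integcond}.

\medskip
\noindent\textit{Step 4: verification of \eqref{logends}.} In the interior of $K_n+t_n$ we have $f=(c\circ V)\,|J_n|/(2n)^d$. By \eqref{nearbox},
\[
N_nf(\cdot+t_n)\geq n/2^d\quad\text{on $K_n$, outside a set of measure at most }2^d/n .
\]
In the lower semicontinuous case the inequality holds throughout the interior of $K_n$. Next, $V$ carries the uniform distribution on $K_n-t_n$ to $p_n$, and $f=(2n)^{-d}(c/p_n)\circ V$ a.e.\ on that cube. By \eqref{farboxn},
\[
N_n^{-1}f(\cdot-t_n)\geq n/2^d\quad\text{on $K_n$, outside a set of measure at most }2^d/n .
\]
So \eqref{logends} holds, and Theorem \ref{factteo} gives both assertions of a).

\medskip
\noindent\textit{Proof of b).} Let $f=\mu*g$, and fix $N>0$ and $\varepsilon\in(0,1)$. Using a Lebesgue point at which $g$ is positive, we find a cube $Q$ and $a>0$ with $\int_Q(a-g)^+<\varepsilon a|Q|$. Translation is continuous in $L^1$, so there is $\delta>0$ such that the same inequality holds for $g(\cdot-z)$ whenever $0\leq z\leq\delta$. Choose $z_0$ so that $m=\mu([z_0,z_0+\delta])$ satisfies $am|Q|\geq N$. Almost everywhere,
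\[
(am-f(\bx))^+\leq\int_{[z_0,z_0+\delta]}(a-g(\bx-z))^+\mu(\dd z).
\]
Hence the uniform density $q$ on $Q+z_0$ satisfies
\[
\int(q-f/N)^+\leq\frac1{am|Q|}\int_{Q+z_0}(am-f)^+\leq\varepsilon .
\]
As $f=0$ a.e.\ outside $E$, this implies $\int_Eq\geq1-\varepsilon$. By \eqref{transfer}, $Tq$ is a product function with integral in $[1-\varepsilon,1]$, and $\int(Tq-c/N)^+\leq\varepsilon$. Normalizing $Tq$ changes it by at most $\varepsilon$ in $L^1$ and gives a product density $p$ with $D_N(p)\leq2\varepsilon$. \qed

\subsection*{Proof of Theorem \ref{rigidteo}}

Call a finite family of bounded boxes $B_l$ a \textit{chain} if their projections on each coordinate axis have pairwise disjoint interiors. We show that a copula density $c$ with a balanced representation has the following property, and then destroy the property by a perturbation.
\begin{quote}
(P) For all $\delta,A>0$ there are a chain $(B_l)$ and product functions $q_l$ such that
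\[
\sum_l\int_{B_l}c\geq A\qquad\text{and}\qquad\sum_l\int_{B_l}|c-q_l|\leq\delta\sum_l\int_{B_l}c .
\]
\end{quote}

\noindent\textit{Step 1: balanced representations satisfy (P).} For $j,n\in\mathbb Z$ let $m_j=\mu([j,j+1))$ and $\omega(n)=e^{\lambda n^+}$, and let $\xi=\min_i\log W_i$. Then $\omega\geq1$ and $\omega(n+n')\leq\omega(n)\omega(n')$. The hypotheses give a constant $A_0$ with
\[
\sum_jm_j=\infty,\qquad m_j\leq A_0\,\omega(-j),\qquad\esp{e^{\lambda\xi^+}}<\infty .
\]
Choose an integer $R$ with $\int_{K_R}g\geq\frac12$ and put $Q=[-R,R+1]^d$. Then
\begin{equation}\label{windowmass}
\int_{Q+j}f\geq m_j/2 .
\end{equation}

For an integer $L\geq1$, let $P_L$ be the operator which averages a function over each cell of the grid $L^{-1}\mathbb Z^d$. Set
\[
\pi_L(n)=\sup_{0\leq z\leq1}\int_{Q+n}\bigl|g(\cdot-z)-P_L[g(\cdot-z)]\bigr| .
\]
Since $P_L$ commutes with integer shifts,
\begin{equation}\label{windowerror}
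\int_{Q+j}|f-P_Lf|\leq\sum_n\pi_L(n)\,m_{j-n}=(\pi_L*m)_j .
\end{equation}
The translates $g(\cdot-z)$, $0\leq z\leq1$, form a compact subset of $L^1$, so $\pi_L(n)\to0$ as $L\to\infty$. Also $\pi_L(n)\leq2\,\prob{|\xi-n|\leq R+1}$, and this bound is summable against $\omega$. By dominated convergence we can fix $L$ so that $\pi=4\pi_L/\delta$ satisfies $\sum_n\pi(n)\omega(n)\leq\frac12$.

Let $G=\{j:(\pi*m)_j\leq m_j\}$. We claim that $\sum_{j\in G}m_j=\infty$. We have $m\leq m\ind_G+\pi*m$, and iterating gives
\[
m\leq\sum_{r=0}^{k-1}\pi^{*r}*(m\ind_G)+\pi^{*k}*m .
\]
By submultiplicativity of $\omega$, $(\pi^{*k}*m)_j\leq A_0\,\omega(-j)2^{-k}\to0$ for each $j$. Letting $k\to\infty$ and summing over $j$ gives $\sum_jm_j\leq2\sum_{j\in G}m_j$, which proves the claim.

For a finite set $F\subset G$ put $S=\sum_{j\in F}\int_{Q+j}f$. By \eqref{windowmass}, $S$ can be made arbitrarily large. By \eqref{windowerror} and \eqref{windowmass},
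\[
\sum_{j\in F}\int_{Q+j}|f-P_Lf|\leq\frac\delta4\sum_{j\in F}m_j\leq\frac\delta2S .
\]
The cube $Q$ consists of $H=((2R+1)L)^d$ cells, and each cell $B$ gives a chain $(B+j)_{j\in F}$. Call the integrals of $f$ and of $|f-P_Lf|$ over a chain its mass and its error. The masses of these $H$ chains add up to $S$, and the chains whose error exceeds $\delta$ times their mass contribute at most $S/2$. So some chain has mass at least $S/(2H)$ and error at most $\delta$ times its mass. As $H$ does not depend on $F$, we may assume $S/(2H)\geq A$.

Finally, apply $V$ to this chain. The image is a chain because each $V_i$ is monotone and continuous. On each cell $P_Lf$ is constant, so $TP_Lf$ agrees with a product function on the image of the cell. By \eqref{transfer} the mass is preserved and the error does not increase. This proves (P).

\medskip
\noindent\textit{Step 2: the perturbation.} Now let $c\in\LL$ be arbitrary. Enumerate as $\Omega_1,\Omega_2,\ldots$ the open unit cubes of the integer grid in $(0,\infty)^d$. Fix $\Omega=\Omega_k$ and put $\eta=2^{-k}/3$.

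Let $\ell$ be the reciprocal of a positive integer, and divide the first two sides of $\Omega$ into intervals of length $\ell$. For $i=1,2$, let $\tau_i$ reflect the $i$-th coordinate about the midpoint of its interval, and let $\chi_i$ equal $1$ on left halves and $-1$ on right halves. The maps $\tau_1,\tau_2$ commute, preserve volume and move points by at most $\ell$. Each of them changes the sign of $\chi=\chi_1\chi_2$. Approximating $c$ in $L^1(\Omega)$ by uniformly continuous functions shows that
\[
w=\min\{c,\;c\circ\tau_1,\;c\circ\tau_2,\;c\circ\tau_1\tau_2\}
\]
tends to $c$ in $L^1(\Omega)$ as $\ell\to0$. Choose $\ell$ so small that
\begin{equation}\label{meshchoice}
\int_\Omega(c-w)<\eta,\qquad\text{and}\qquad\int_Zc<\eta\ \text{ for all measurable $Z\subset\Omega$ with }|Z|\leq4\ell .
\end{equation}
Define $\tilde c=c+\varepsilon w\chi$ on $\Omega$, and do this for every $k$.

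Clearly $|\tilde c-c|\leq\varepsilon c$. As $w$ is invariant under both reflections, on each cube $w\chi$ integrates to zero in $s_1$, and also in $s_2$. Every one-dimensional margin integrates out at least one of these two variables. Hence $\tilde c\in\LL$.

From now on we use only \eqref{meshchoice}, the invariance of $w$, and $0\leq w\leq c$. If $c$ is positive and $C^\infty$, then $w$ is positive and continuous on each open cell where $\chi_1=\chi_2=1$. We may replace it there by a nonnegative smooth minorant with compact support and nearly the same integral, and extend by reflection. The three properties persist, and $\tilde c$ is then positive and $C^\infty$.

\medskip
\noindent\textit{Step 3: failure of (P).} Let $q$ be a product function, and consider an orbit $\{\bs,\tau_1\tau_2\bs,\tau_1\bs,\tau_2\bs\}$ with $\chi(\bs)=1$. The function $w(1+\varepsilon\chi)$ equals $(1+\varepsilon)w(\bs)$ at the first two points and $(1-\varepsilon)w(\bs)$ at the last two. Suppose $q$ differed from it by less than $\varepsilon w(\bs)$ at all four points. Then
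\[
q(\bs)\,q(\tau_1\tau_2\bs)>w(\bs)^2>q(\tau_1\bs)\,q(\tau_2\bs),
\]
which is impossible for a product function. Since $\tilde c=w(1+\varepsilon\chi)+(c-w)$, every measurable $Z\subset\Omega$ invariant under $\tau_1$ and $\tau_2$ satisfies
\begin{equation}\label{orbit}
\int_Z|\tilde c-q|\geq\frac\varepsilon4\int_Zw-\int_Z(c-w)\geq\frac\varepsilon4\int_Zc-2\int_Z(c-w).
\end{equation}

Let $(B_l)$ be any chain and let $q_l$ be product functions. Let $Z_l$ be the set of points whose whole orbit lies in $B_l\cap\Omega$. Every other point of $B_l\cap\Omega$ is within $\ell$ of a face of that box orthogonal to the first or second axis. If the first two sides of $B_l\cap\Omega$ have lengths $e_l$ and $e_l'$, these points occupy volume at most $2\ell(e_l+e_l')$. For a chain we have $\sum_le_l\leq1$ and $\sum_le_l'\leq1$, so their total volume is at most $4\ell$. Apply \eqref{orbit} to each $Z_l$ and use \eqref{meshchoice}:
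\[
\sum_l\int_{B_l\cap\Omega}|\tilde c-q_l|\geq\frac\varepsilon4\sum_l\int_{B_l\cap\Omega}c-3\eta .
\]
Summing over the cubes $\Omega_k$ gives
\[
\sum_l\int_{B_l}|\tilde c-q_l|\geq\frac\varepsilon4\sum_l\int_{B_l}c-1 .
\]
If $|c'-\tilde c|\leq\varepsilon\tilde c/16$, then $|c'-\tilde c|\leq\varepsilon c/8$ and $c'\leq3c$. Consequently
\[
\sum_l\int_{B_l}|c'-q_l|\geq\frac\varepsilon{24}\sum_l\int_{B_l}c'-1 .
\]
So $c'$ fails (P) for $\delta=\varepsilon/48$ and $A>48/\varepsilon$. By Step 1 it has no balanced representation. \qed

\subsection*{Proof of Theorem \ref{rangeteo}}

\noindent\textit{Proof of a) and b).} If $c\in\TT$ and $c'\in\LL$ satisfies $c'\geq ac$ with $a>0$, then $c'\in\TT$ directly from the definitions. With Theorem \ref{mainteo} a), this shows that i) implies ii). It also shows that both $\TT$ and its complement are open. Clearly ii) implies iii).

Let $\C\notin\TT$ be compound, and take any representation of it. If $\C$ is not thick, Theorem \ref{mainteo} b) shows that $\rho^\star$ is not scale-unbounded, so the representation is balanced with $\lambda=0$. Otherwise $\C(\bs)=0$ for some $\bs\in(0,\infty)^d$. For large $y$ we have $U_i(y)\leq s_i$ for all $i$, and so
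\[
0=U(y,\ldots,y)=\int_0^\infty\prob{z\min_iW_i\geq y}\rho^\star(\dd z).
\]
Hence $\min_iW_i$ is almost surely bounded, and the representation is balanced with $\lambda=1$. Theorem \ref{rigidteo} now gives b). If iii) held for some $c\notin\TT$, the nowhere dense set in b) would contain a neighbourhood of $c$, which is impossible. Thus iii) implies i).

\medskip
\noindent\textit{Proof of c).} In the space $L^1(\sum_ie^{-s_i}\dd\bs)$, the class $\LL$ is defined by the closed conditions $c\geq0$ and $\int_{s_i\leq t}c=t$ for all $i$ and $t$. So it is complete. For a fixed product density $p$, the map $c\mapsto D_N(p)$ is continuous by dominated convergence. Since $D_N(p)$ is non-decreasing in $N$,
\[
\TT=\bigcap_{n\geq1}\left\{c\in\LL:\ \inf_pD_n(p)<\tfrac1n,\ \ \C(\tfrac1n,\ldots,\tfrac1n)>0\right\},
\]
and each set on the right is open. By Example \ref{clayex} and Theorem \ref{mainteo} b), $c_{\sigma,\ba}\in\TT$. For any $c\in\LL$ and $a\in(0,1)$, the density $a\,c_{\sigma,\ba}+(1-a)c$ therefore lies in $\TT$, and it converges to $c$ as $a\to0$. \qed

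\subsection*{Proof of Theorem \ref{margteo}}

\noindent\textit{Proof of a).} The L\'evy density of $\bm Y_c$ is $\rho(\bs)=c(U_1(s_1),\ldots,U_d(s_d))\prod_i\rho_i(s_i)$. We have $U_i(y)\asymp y^{-\gamma_0}$ at $0$ and $U_i(y)\asymp y^{-\gamma_\infty}$ at $\infty$. Let $\bs$ range over a compact subset of $(0,\infty)^d$ and let $r$ be large. Then $r^{-\gamma_0}U_i(s_i/r)$ and $r^{\gamma_\infty}U_i(rs_i)$ stay in a compact subset of $(0,\infty)$. As $c_{\sigma,\ba}$ is positive, continuous and homogeneous of degree $1-d$, there is $a'>0$ such that
\begin{align*}
\rho(\bs/r)&\geq a'\,r^{\gamma_0(1-d)}\,r^{d(1+\gamma_0)}=a'\,r^{d+\gamma_0},\\
\rho(r\bs)&\geq a'\,r^{-\gamma_\infty(1-d)}\,r^{-d(1+\gamma_\infty)}=a'\,r^{-d-\gamma_\infty}.
\end{align*}
Apply Theorem \ref{factteo} with $r_n=n$ and $b_n=n^{d+(\gamma_0+\gamma_\infty)/2}$.

\medskip
\noindent\textit{Proof of b).} In any compound representation, $U_1(yz)\geq\prob{W_1\geq y}\rho^\star([z,\infty))$ for all $y,z>0$. Fixing $y$ with $\prob{W_1\geq y}>0$ gives $\rho^\star([z,\infty))=O(z^{-\gamma_0})$ as $z\to0$. Fixing $z$ with $\rho^\star([z,\infty))>0$ gives $\prob{W_1\geq y}=O(y^{-\gamma_\infty})$ as $y\to\infty$, so $\esp{W_1^{\gamma_0}}<\infty$. The representation is thus balanced with $\lambda=\gamma_0$, and Theorem \ref{rigidteo} applies. \qed

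\subsection*{Proof of Theorem \ref{tpteo}}

The sets $\{s_1\leq t<s_2\}$ and $\{s_2\leq t<s_1\}$ both have $c$-mass $M(t)$.

\medskip
\noindent\textit{Proof of a).} Given $N$, take a product density $p$ with $D_N(p)\leq\frac18$, and let $t$ be a median of its first margin. The $p$-masses of the two sets above add up to $\frac12$, so one of them is at least $\frac14$. Integrating $p\leq c/N+(p-c/N)^+$ over that set gives $M(t)\geq N/8$.

\medskip
\noindent\textit{Proof of b).} Necessity follows from a). For sufficiency, suppose first that $\C(t,t)=0$ for some $t>0$. The TP$_2$ inequality then gives $c(u,v')c(u',v)=0$ for almost all $u,v<t<u',v'$. Integrating yields $M(t)^2=0$, whereas $M(t)=t$. So $\C$ is non-vanishing.

For almost every $t$ we have $\int_0^\infty c(t,v)\dd v=1$. Fix such a $t$ and put $\beta=\int_0^tc(t,v)\dd v$. Suppose $\beta\geq\frac12$. For $u,v\leq t$, integrate $c(u,v)c(t,v')\geq c(u,v')c(t,v)$ over $v'>t$. Since $1-\beta\leq\frac12$, this gives
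\[
c(u,v)\geq2\,c(t,v)\int_t^\infty c(u,v')\,\dd v'\qquad\text{on }(0,t]^2 .
\]
The right side is a product function of mass $2\beta M(t)\geq M(t)$. Suppose instead that $\beta<\frac12$. For $u',v'>t$, integrate $c(t,v)c(u',v')\geq c(t,v')c(u',v)$ over $v\leq t$ to get
\[
c(u',v')\geq2\,c(t,v')\int_0^tc(u',v)\,\dd v\qquad\text{on }(t,\infty)^2 .
\]
The right side is a product function of mass $2(1-\beta)M(t)\geq M(t)$.

Thus, for almost every $t$, the density $c$ dominates a product function of finite mass at least $M(t)$. As $M$ is continuous and unbounded, $\C$ is thick. \qed

\end{document}
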